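# The Sparse Matrix-Based Random Projection: A Short Proof of the Sparsity Theorem by Wallis's Product

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of a theorem on how the expected $\ell_1$ distance between randomly projected data points depends on the number $k$ of nonzero entries per row of a $\{0,\pm1\}$ matrix. For two-point distributed data, the theorem gives the mean and variance of the distance, shows that the mean is largest at $k=1$ if coordinates agree with probability $p\le 0.188$, and bounds its deviation from its limit. We deduce the last two claims from one classical fact: the squared mean displacement of a simple random walk, divided by the number of steps, is a partial product of Wallis's formula. The proof has no case analysis in $k$ and uses neither the central limit theorem nor Stein's method. It gives the wider range $p<1/5$ and a smaller error constant. We also prove the companion theorem for Gaussian mixture data, and show separately that the exact range is $p\le 1-2/\pi$.

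## 1 Introduction

Random projection lowers the dimension of data by multiplying them with a random matrix, and matrices with entries in $\{0,\pm1\}$ make this step cheap (Achlioptas, 2003). It is natural to ask how few nonzero entries suffice. Anonymous (n.d.), called the source paper below, studies this question through the expected $\ell_1$ distance between projected points. Its main result, Theorem 1, concerns two-point distributed data. It says that one nonzero entry per row is optimal when the data differ in enough coordinates (P1), and that the distance approaches a limit at an explicit rate as the rows fill up (P2). Its Theorem 2 extends the formulas and the convergence to Gaussian mixtures.

The existing proof treats P1 and P2 by different methods. For P1, it estimates a binomial sum term by term, separating even and odd terms. It then expands $k=2,3,4$ as polynomials, and handles even and odd $k\ge5$ with two auxiliary sequences. For P2, it invokes the central limit theorem, uniform integrability, and a normal approximation theorem obtained by Stein's method (Ross, 2011). The mean central limit theorem of Goldstein (2010) and Tyurin (2009) also implies P2, with a slightly better constant than ours, but the work then lies in the cited theorem. We know of no other proof of P1.

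The closest earlier work is Lemma 3 of Lu et al. (2013), which treats data that differ in every coordinate. They remark that the distance is then monotone along odd $k$ and along even $k$. This case rests on de Moivre's formula for the mean absolute deviation of a binomial variable, whose telescoping proof and link to Wallis's product are classical; see Diaconis & Zabell (1991) for the history of the formula. Conditioning on the number of differing coordinates is how the source paper obtains its exact formula. For Gaussian mixtures, we use the Fourier representation of absolute moments (von Bahr, 1965; Haagerup, 1981). Havrilla & Tkocz (2020) used that representation to prove a Khinchin-type inequality, which implies that $k=1$ *minimizes* the distance when $p\ge1/2$. Our contributions are the following.

- We prove all of Theorem 1, with better constants than the source paper, using only Wallis's product and the Cauchy–Schwarz inequality. The main step is to square before averaging, so that the binomial sum need not be estimated term by term.
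- We prove Theorem 2 by summing a geometric series under an integral. Three of its printed formulas need correction, as explained in Section 4.
- By a separate argument, which neither theorem needs, we find the exact range of $p$ in P1.

## 2 Problem Formulation

Let $\boldsymbol x\in\mathbb R^n$ be the difference of two data points, and let $\boldsymbol R$ be an $m\times n$ random matrix independent of $\boldsymbol x$. The rows of $\boldsymbol R$ have a common law, so $\mathbb E\|\boldsymbol{Rx}\|_1=m\,\mathbb E|\boldsymbol r^\top\boldsymbol x|$ for any row $\boldsymbol r$.

**Notation.** We write $\Phi$ for the standard normal distribution function, and set $0^0=1$ and $\operatorname{sgn}0=0$. The proofs are in Appendix A.

### 2.1 The distribution of sparse matrices

**Definition 1.** For $1\le k\le n$, the matrix $\boldsymbol R$ is *$k$-sparse* if each row is supported on a uniformly chosen set of $k$ positions, where its entries are independent fair signs multiplied by $\sqrt{n/(mk)}$.

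### 2.2 The distribution of original data

Fix $\mu,\sigma>0$ and $p,q\ge0$ with $p+2q=1$, and put $\theta=2q=1-p$. Let $z_1,z_2,\dots$ be independent, with values $-1,0,1$ taken with probabilities $q,p,q$. The entries of $\boldsymbol x$ follow one of two models.

- For two-point data, $x_i=\mu z_i$. We write $x_i\sim\mathcal T(\mu,p,q)$.
- For Gaussian mixture data, $x_i=\mu z_i+\sigma g_i$, where the $g_i$ are further independent standard normal variables. We write $x_i\sim\mathcal M(\mu,\sigma^2,p,q)$.

### 2.3 The $\ell_1$ distance estimation model

In both models the $x_i$ are i.i.d. and symmetric. Conditioning on $\boldsymbol r$ therefore gives

$$\boldsymbol r^\top\boldsymbol x\overset{d}{=}\sqrt{\frac n{mk}}\,(x_1+\dots+x_k),\qquad \mathbb E(\boldsymbol r^\top\boldsymbol x)^2=\frac nm\,\mathbb Ex_1^2. \tag{1}$$

Let $a_\ell$ be the expected absolute value of a sum of $\ell$ independent fair signs, with $a_0=0$. Let $N\sim\mathrm{Bin}(k,\theta)$ count the nonzero terms of $S_k=z_1+\dots+z_k$. Given $N$, these terms are independent fair signs. Hence, for two-point data, the normalized distance is

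$$d_k:=\frac{\sqrt m}{\mu\sqrt n}\,\mathbb E|\boldsymbol r^\top\boldsymbol x|=\frac{\mathbb E|S_k|}{\sqrt k}=\frac{\mathbb Ea_N}{\sqrt k}. \tag{2}$$

It does not depend on $m$ or $n$. Limits in $k$ are always understood with $n\ge k$.

## 3 The $\ell_1$ Distance Estimation with Two-Point Distributed Data

### 3.1 Theoretical analysis

**Theorem 1.** *Suppose that $\boldsymbol r$ is a row of a $k$-sparse matrix and that the $x_i\sim\mathcal T(\mu,p,q)$ are i.i.d. Then*

$$\mathbb E|\boldsymbol r^\top\boldsymbol x|=2\mu\sqrt{\frac n{mk}}\,T_1,\qquad T_1=\sum_{i=0}^k\binom ki p^iq^{k-i}\Big\lceil\frac{k-i}2\Big\rceil\binom{k-i}{\lceil (k-i)/2\rceil}, \tag{3}$$

$$\operatorname{Var}(|\boldsymbol r^\top\boldsymbol x|)=\frac{2q\mu^2n}m-\frac{4\mu^2n}{mk}\,T_1^2. \tag{4}$$

*Moreover:*

*(P1) If $p<1/5$, then $d_k<d_1$ for every $k\ge2$. Thus $\mathbb E|\boldsymbol r^\top\boldsymbol x|$ is largest at $k=1$ and nowhere else.*

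*(P2) We have $d_k\to2\sqrt{q/\pi}$, and for every $k\ge1$,*

$$\left|d_k-2\sqrt{q/\pi}\right|\le\frac2{\sqrt{\pi k}}. \tag{5}$$

**Remarks of Theorem 1:**

- The source paper has (3) and (4), P1 for $p\le0.188$, and (5) with the larger numerator $\sqrt\pi+\sqrt2$. Its theorem is therefore contained in the statement above.
- The proof rests on the fact that $a_\ell^2/\ell$ is the product of the first $\ell-1$ factors in Wallis's formula (Wallis, 1656),
$$\frac12\cdot\frac32\cdot\frac34\cdot\frac54\cdot\frac56\cdot\frac76\cdots=\frac2\pi. \tag{6}$$
No nonempty partial product exceeds $3/4$, which gives P1. The partial products fall alternately below and above $2/\pi$, which gives P2.
- For $q>0$, the relative error in (5) is at most $\eta$ once $k\ge1/(q\eta^2)$.

### 3.2 Numerical analysis

Formula (3) gives $d_1=\theta$, $d_2=\theta(1+p)/\sqrt2$ and $d_3=\sqrt3\,\theta(1+p^2)/2$. Some rounded values follow. No proof depends on them.

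| $p$ | $d_1$ | $d_2$ | $d_3$ | $\lim d_k$ |
|---|---|---|---|---|
| $0.188$ | 0.812 | 0.682 | 0.728 | 0.719 |
| $1/3$ | 0.667 | 0.629 | 0.642 | 0.651 |
| $0.4$ | 0.600 | 0.594 | 0.603 | 0.618 |

The source paper observes numerically that $k=1$ remains optimal up to about $p=1/3$. The next result proves this and locates the transition at $1-2/\pi\approx0.363$.

**Proposition 1.** *If $p\le1-2/\pi$, then $d_k<d_1$ for every $k\ge2$. If $1-2/\pi<p<1$, then $d_k>d_1$ for all sufficiently large $k$.*

## 4 The $\ell_1$ Distance Estimation with Gaussian Mixture Data

For the second data model, put
$$s^2=\sigma^2+2q\mu^2,\qquad B=p\sigma^3+2q(\sigma^2+\mu^2)^{3/2}.$$
For $0\le i\le k$ and $0\le j\le k-i$, put $c_{ij}=\binom ki\binom{k-i}jp^iq^{k-i}$ and $h_{ij}=|k-i-2j|$.

**Theorem 2.** *Suppose that $\boldsymbol r$ is a row of a $k$-sparse matrix and that the $x_i\sim\mathcal M(\mu,\sigma^2,p,q)$ are i.i.d. Then*

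$$\mathbb E|\boldsymbol r^\top\boldsymbol x|=2\mu\sqrt{\frac n{mk}}\,T_1+\sigma\sqrt{\frac{2n}{\pi m}}\,T_2-2\mu\sqrt{\frac n{mk}}\,T_3, \tag{7}$$

*where $T_1$ is as in (3) and*
$$T_2=\sum_{i,j}c_{ij}\exp\Big(-\frac{h_{ij}^2\mu^2}{2k\sigma^2}\Big),\qquad T_3=\sum_{i,j}c_{ij}\,h_{ij}\,\Phi\Big(-\frac{h_{ij}\mu}{\sqrt k\,\sigma}\Big).$$

*Furthermore,*

$$\operatorname{Var}(|\boldsymbol r^\top\boldsymbol x|)=\frac nm s^2-\big(\mathbb E|\boldsymbol r^\top\boldsymbol x|\big)^2, \tag{8}$$

$$\mathbb E|\boldsymbol r^\top\boldsymbol x|\le\mu\sqrt{\frac nm}+\sigma\sqrt{\frac{2n}{\pi m}}, \tag{9}$$

*and $\sqrt{m/n}\;\mathbb E|\boldsymbol r^\top\boldsymbol x|\to s\sqrt{2/\pi}$, with*

$$\left|\sqrt{\frac mn}\;\mathbb E|\boldsymbol r^\top\boldsymbol x|-s\sqrt{\frac2\pi}\right|\le\Big(1+\frac1{\sqrt3}\Big)\frac B{s^2\sqrt k}. \tag{10}$$

**Remarks of Theorem 2:**

- The error bound in the source paper is $4B/(s^2\sqrt{\pi k})$ plus a second positive term. Since $1+1/\sqrt3<4/\sqrt\pi$, the bound (10) is smaller than the first term alone.
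- Equation (9) of the source paper omits the factor $h_{ij}$ from $T_3$. The factor is needed: without it, the case $k=p=1$ would give $\mathbb E|\sigma g_1|=\sigma\sqrt{2/\pi}-\mu$.
- Equations (12) and (13) of the source paper divide the distance by $\mu$ but do not divide its limit by $\mu$. That normalization agrees with ours for $\mu=1$, and (10) shows that it cannot be right for other $\mu$.

## 5 Conclusion

For two-point data, the expected projected distance is a binomial average of the mean displacements $a_\ell$ of a simple random walk. Two bounds on $a_\ell$, both read from Wallis's product, give the optimality of one nonzero entry per row and the convergence for denser rows. For Gaussian mixtures, one integral estimate replaces the normal approximation theorem. We have not revisited the source paper's separate concentration statement or its classification experiments.

## References

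D. Achlioptas. Database-friendly random projections: Johnson–Lindenstrauss with binary coins. *J. Comput. Syst. Sci.*, 66(4):671–687, 2003.

Anonymous. The sparse matrix-based random projection: An analysis of matrix sparsity for classification. Manuscript under double-blind review, n.d.

P. Diaconis and S. Zabell. Closed form summation for classical distributions: Variations on a theme of de Moivre. *Statist. Sci.*, 6(3):284–302, 1991.

L. Goldstein. Bounds on the constant in the mean central limit theorem. *Ann. Probab.*, 38:1672–1689, 2010.

U. Haagerup. The best constants in the Khintchine inequality. *Studia Math.*, 70(3):231–283, 1981.

A. Havrilla and T. Tkocz. Sharp Khinchin-type inequalities for symmetric discrete uniform random variables. arXiv:1912.13345, 2020.

W. Lu, W. Li, K. Kpalma, and J. Ronsin. Sparse matrix-based random projection for classification. arXiv:1312.3522, 2013.

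N. Ross. Fundamentals of Stein's method. *Probab. Surv.*, 8:210–293, 2011.

I. Tyurin. New estimates of the convergence rate in the Lyapunov theorem. arXiv:0912.0726, 2009.

B. von Bahr. On the convergence of moments in the central limit theorem. *Ann. Math. Statist.*, 36(3):808–818, 1965.

J. Wallis. *Arithmetica Infinitorum*. Oxford, 1656.

## A Appendix

### A.1 Proof of Theorem 1

*Proof.* **Proofs of (3) and (4):** Since $(2j-\ell)\binom\ell j=j\binom\ell j-(j+1)\binom\ell{j+1}$, symmetry and telescoping give de Moivre's formula

$$a_\ell=2^{1-\ell}\sum_{j\ge\lceil\ell/2\rceil}(2j-\ell)\binom\ell j=2^{1-\ell}\lceil\ell/2\rceil\binom\ell{\lceil\ell/2\rceil}. \tag{11}$$

As $\Pr(N=k-i)=\binom kip^i(2q)^{k-i}$, we get $\mathbb Ea_N=2T_1$. Now (2) gives (3), and the second moment in (1) gives (4).

**Two bounds from Wallis's product:** By (11), $a_1=1$ and, for $j\ge1$,

$$a_{2j}=a_{2j-1},\qquad a_{2j+1}=\frac{2j+1}{2j}\,a_{2j}. \tag{12}$$

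So $w_\ell=a_\ell^2/\ell$ satisfies $w_1=1$, $w_{2j}=\frac{2j-1}{2j}w_{2j-1}$ and $w_{2j+1}=\frac{2j+1}{2j}w_{2j}$. These are the partial products of (6). Since
$$\frac{w_{2j+1}}{w_{2j-1}}=\frac{4j^2-1}{4j^2}<1<\frac{(2j+1)^2}{(2j+1)^2-1}=\frac{w_{2j+2}}{w_{2j}},$$
the odd terms decrease to $2/\pi$ and the even terms increase to $2/\pi$. In particular $w_\ell\le w_3=3/4$ for $\ell\ge2$, so

$$a_\ell^2\le\tfrac34\,\ell+\tfrac14\,\mathbf 1_{\{\ell=1\}}\qquad(\ell\ge0). \tag{13}$$

Also, $w_{2j}\le2/\pi\le w_{2j-1}$ says that $\sqrt{\pi/2}\,a_{2j-1}=\sqrt{\pi/2}\,a_{2j}$ lies in $[\sqrt{2j-1},\sqrt{2j}]$. This interval has length at most $\sqrt2-1$, so

$$\big|\sqrt{\pi/2}\;a_\ell-\sqrt\ell\,\big|\le\sqrt2-1\qquad(\ell\ge0). \tag{14}$$

**Proof of P1:** We have $d_1=\theta$, $\mathbb EN=k\theta$ and $\Pr(N=1)=k\theta p^{k-1}$. For $k\ge2$ and $p<1/5$, Cauchy–Schwarz and (13) give

$$d_k^2\le\frac{\mathbb Ea_N^2}k\le\theta\,\frac{3+p^{k-1}}4\le\theta\,\frac{3+p}4<\theta(1-p)=d_1^2.$$

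**Proof of P2:** If $\theta=0$, then $d_k=0$ and there is nothing to prove. Otherwise $|\sqrt N-\sqrt{k\theta}|\le|N-k\theta|/\sqrt{k\theta}$. The right side has mean at most $1$ by Cauchy–Schwarz, because $\operatorname{Var}N=k\theta p\le k\theta$. Together with (14), this gives

$$\big|\sqrt{\pi/2}\;\mathbb Ea_N-\sqrt{k\theta}\,\big|\le(\sqrt2-1)+1=\sqrt2.$$

Multiplying by $\sqrt{2/(\pi k)}$ gives (5), and hence the limit. □

### A.2 Proof of Proposition 1

*Proof.* If $0<\theta<2/\pi$, then P2 gives $\lim d_k=\sqrt{2\theta/\pi}>\theta=d_1$. This is the second claim.

**Reduction to $\theta=2/\pi$:** The identity $\ell\binom k\ell=k\binom{k-1}{\ell-1}$ and (2) give
$$\frac{d_k}{d_1}=\sqrt k\;\mathbb E\,\frac{a_{N'+1}}{N'+1},\qquad N'\sim\mathrm{Bin}(k-1,\theta).$$
By (12), $a_\ell/\ell$ is nonincreasing in $\ell$, while $N'$ is stochastically increasing in $\theta$. So $d_k/d_1$ is nonincreasing in $\theta$, and it suffices to prove the first claim for $\theta=2/\pi$. At this value $\lim d_k=d_1$, so we need only show that $d_2<d_3<d_4<\cdots$.

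**A recurrence:** Put $b_k=\mathbb E|S_k|$, $\alpha_k=\Pr(S_k=0)$ and $\beta_k=\Pr(S_k=1)$, with $S_0=0$. A step changes the expected absolute value of the walk only when it starts from $0$, so $b_{k+1}-b_k=\theta\alpha_k$. By exchangeability and symmetry,
$$b_k=k\,\mathbb E[z_k\operatorname{sgn}S_k]=kq\,\mathbb E\big[\operatorname{sgn}(S_{k-1}+1)-\operatorname{sgn}(S_{k-1}-1)\big]=k\theta(\alpha_{k-1}+\beta_{k-1}).$$
Let $\lambda=\theta-p=4/\pi-1$, so that $0<\lambda<3/10$. Then $\alpha_k=p\alpha_{k-1}+\theta\beta_{k-1}=b_k/k-\lambda\alpha_{k-1}$. Multiplying by $\theta=(1+\lambda)/2$ gives
$$b_{k+1}-b_k=\frac{1+\lambda}{2k}\,b_k-\lambda(b_k-b_{k-1}).$$
Thus the ratios $\rho_k=b_{k+1}/b_k$ satisfy $\rho_1=1+p$ and, for $k\ge2$,

$$\rho_k=1+\frac1{2k}-\lambda e_k,\qquad e_k=1-\frac1{\rho_{k-1}}-\frac1{2k}. \tag{15}$$

**Monotonicity:** We show by induction that

$$\frac{2k+2}{2k+1}\le\rho_k\le\frac{2k+1}{2k}. \tag{16}$$

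This holds for $\rho_1=2-2/\pi$. Let $k\ge2$ and assume it for $k-1$. Then $0\le e_k\le\frac1{2k(2k-1)}$. So (15) gives $1<\rho_k\le1+\frac1{2k}$ and

$$\rho_k^2\ge1+\frac1k+\frac1{4k^2}\Big(1-2\lambda\,\frac{2k+1}{2k-1}\Big)>1+\frac1k, \tag{17}$$

where we used $\lambda<3/10$ and $\frac{2k+1}{2k-1}\le\frac53$. Since $1+\frac1k>\big(\frac{2k+2}{2k+1}\big)^2$, this proves (16) for $k$. Finally, (17) says exactly that $d_{k+1}>d_k$ for $k\ge2$. □

### A.3 Proof of Theorem 2

*Proof.* **Proofs of (7), (8) and (9):** The sum $Y=x_1+\dots+x_k$ has the law of $\mu S_k+\sigma\sqrt k\,g$, where $g$ is standard normal and independent of $S_k$. With probability $c_{ij}$, exactly $i$ of $z_1,\dots,z_k$ equal $0$ and exactly $j$ equal $-1$, and then $|S_k|=h_{ij}$. The mean of a folded normal variable is
$$\mathbb E|\nu+\tau g|=|\nu|+\tau\sqrt{2/\pi}\;e^{-\nu^2/(2\tau^2)}-2|\nu|\,\Phi(-|\nu|/\tau).$$
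Take $\nu=\mu S_k$ and $\tau=\sigma\sqrt k$, and average over $S_k$. With (1) and $\mathbb E|S_k|=2T_1$, this gives (7). Since $\mathbb Ex_1^2=s^2$, (1) also gives (8). The triangle inequality and $\mathbb E|S_k|\le\sqrt{k\theta}\le\sqrt k$ give (9).

**Proof of (10):** For real $y$,

$$|y|=\frac2\pi\int_0^\infty\frac{1-\cos yt}{t^2}\,dt,\qquad \frac{|y|^3}6=\frac2\pi\int_0^\infty\frac{y^2t^2/2-1+\cos yt}{t^4}\,dt. \tag{18}$$

The first identity is standard, and the second follows by integrating it twice from $0$ to $|y|$. The integrands are nonnegative, so Tonelli's theorem justifies this step and lets us take expectations in (18).

For $t>0$, put $u=s^2t^2/2$, $\varphi=\mathbb E\cos(tx_1)$ and $\psi=e^{-u}$. Then $\varphi^k$ and $\psi^k$ are the characteristic functions of $Y$ and $s\sqrt k\,g$. We have $|\varphi|\le1$ and $0\le1-\varphi\le u$. The inequalities $e^{-u}\ge1-u$ and $e^u\ge1+u$ give $\frac1u\le\frac1{1-\psi}\le\frac1u+1$. Hence

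$$|\varphi^k-\psi^k|\le|\varphi-\psi|\sum_{j\ge0}\psi^j=\left|1-\frac{1-\varphi}{1-\psi}\right|\le\frac{u-1+\varphi}u+(1-\varphi).$$

Integrating against $\frac2\pi t^{-2}\,dt$ and applying (18) gives

$$\Big|\mathbb E|Y|-s\sqrt{2k/\pi}\Big|\le\frac{\mathbb E|x_1|^3}{3s^2}+\mathbb E|x_1|. \tag{19}$$

It remains to bound the two moments. Any $X\sim\mathcal N(\nu,\sigma^2)$ has $\mathbb EX^4=\nu^4+6\nu^2\sigma^2+3\sigma^4\le3(\mathbb EX^2)^2$. Cauchy–Schwarz then gives $\mathbb E|X|^3\le\sqrt3\,(\mathbb EX^2)^{3/2}$. Averaging over the three components of the mixture yields $\mathbb E|x_1|^3\le\sqrt3\,B$. Jensen's inequality gives $s^3\le B$, so $\mathbb E|x_1|\le s\le B/s^2$. Substituting both bounds into (19), dividing by $\sqrt k$ and using (1) proves (10), and hence the limit. □
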